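# Microbial correlation: minimax limits of calibration by an external cohort with shifted confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired microbiome–metabolome studies are small, while cohorts with microbiome data alone are large. Shi, Cheng and Wang (2025) combine $n$ paired subjects with $N$ external subjects to estimate microbial correlation at the parametric rate, under a condition that requires $N\gg n^4$. We determine the power of $n$ that is needed. In our model the number of taxa is fixed, and the $q$ confounders have unknown, possibly rough densities bounded above and below. The cohorts share an $\alpha$-Hölder conditional mean and a constant conditional covariance for the microbiome, and the confounding effects on the metabolites are $s$-Hölder.

With equal confounder densities and $N\asymp n^\nu$, $\nu\ge1$, the parametric rate is attainable exactly when $\nu\ge\max\{\nu_\Phi,\,q/(2\alpha+2s)\}$. Here $\nu_\Phi$ comes from the known rate for variance estimation. If the densities may differ, the second exponent becomes $(q-2s)/(2\alpha)$. For $\alpha,s\le1$ we find the minimax rate, up to a logarithmic factor, for every $N\ge n$ and every size of the shift. If also $s\le\alpha$ and $q>2(\alpha+s)$, a shifted cohort can be polynomially larger than the paired study without improving the exponent of the rate.

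## 1 Introduction

Gut microbes act on their host partly through the metabolites they produce, so it is useful to know which metabolites respond to the same microbes. Shi, Cheng and Wang (2025) measure this by the *microbial correlation*, defined through two partially linear models that adjust for confounders. Few subjects have both kinds of data. Their calibrated estimator therefore borrows from an external cohort in which only the microbiome and the confounders are recorded. Their Theorem 2 gives a parametric rate under a condition which, as they note, forces $n=o(N^{1/4})$. Their simulations suggest that a much smaller cohort can suffice.

Their application raises a second issue. It combines 127 paired subjects from one study with 9,130 external subjects from 93 studies. Even after perfect batch correction, these groups need not have the same distribution of confounders. One might expect a bounded discrepancy to cost only a constant factor, because the external subjects still cover the confounder space evenly. We show that it can cost a power of $n$.

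Our main contribution is a minimax lower bound in terms of the two sample sizes and the size of the shift. It holds even with Gaussian noise, a known residual covariance, and a paired density within $O(1/\log n)$ of a known external density. We also construct an estimator. Under the conditions of Section 2.1, the two bounds identify the necessary and sufficient exponent of $N$ at every Hölder smoothness. For smoothness at most one, they determine the whole minimax rate up to a logarithmic factor. Proofs are in the supplement at the end.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_j$ for a standard basis vector. The Hölder norm $\|\cdot\|_{C^t}$ involves derivatives up to order $\lceil t\rceil-1$, so $C^1$ means Lipschitz. A prime marks the external cohort. Positive constants $c,C$ may change from line to line and do not depend on $n$, $N$ or the shift parameter $\eta$. All statements are for sufficiently large $n$.

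## 2 Methodology

### 2.1 Partially linear model with an external cohort

The paired study consists of $n$ independent copies of $(\mathbf x,\mathbf z,y,w)$. Here $\mathbf x\in\mathbb R^p$ holds log-ratio abundances, $\mathbf z\in[0,1]^q$ holds confounders, and the metabolites satisfy
$$
y=f(\mathbf z)+\boldsymbol\beta^\top\mathbf x+\epsilon,\qquad w=g(\mathbf z)+\boldsymbol\gamma^\top\mathbf x+\delta .
$$
With $h(\mathbf z)=\mathbb E(\mathbf x\mid\mathbf z)$ and $\Phi=\operatorname{Cov}\{\mathbf x-h(\mathbf z)\}$, the microbial correlation is
$$
R=\frac{\boldsymbol\beta^\top\Phi\boldsymbol\gamma}{\sqrt{\boldsymbol\beta^\top\Phi\boldsymbol\beta}\sqrt{\boldsymbol\gamma^\top\Phi\boldsymbol\gamma}}. \tag{1}
$$
An independent external cohort consists of $N$ independent copies of $(\mathbf x',\mathbf z')$. We take $N\ge n$, since half of the paired study can replace a smaller cohort. Fix $p\ge2$, $q\ge1$, $\alpha,s>0$ and a sufficiently large constant $L$. Put $\sigma=\alpha+s$.

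**Condition 1.** In both cohorts, the microbiome vector has conditional mean $h$, constant conditional covariance $\Phi$, and conditional fourth moment at most $L$, given the confounders. The errors $\epsilon,\delta$ are centered, have variances at most $L$, and are independent of each other and of $(\mathbf x,\mathbf z)$. The eigenvalues of $\Phi$ and the norms of $\boldsymbol\beta,\boldsymbol\gamma$ lie in $[1/L,L]$.

**Condition 2.** The functions $h,f,g$ extend to $(-1,2)^q$. There, the coordinates of $h$ have $C^\alpha$ norm at most $L$, and $f,g$ have $C^s$ norm at most $L$.

**Condition 3.** The densities $\pi$ of $\mathbf z$ and $\pi'$ of $\mathbf z'$ take values in $[1/L,L]$ on $[0,1]^q$. They satisfy $\|\pi-\pi'\|_\infty\le L\eta$, where $0\le\eta\le1$.

The constant covariance in Condition 1 makes $\Phi$ common to the cohorts. It holds in the example and the simulations of Shi, Cheng and Wang. Condition 2 quantifies the smoothness that they leave unspecified. In Condition 3, $\eta=0$ means no shift, and $\eta=1$ adds nothing to the density bounds. Neither density is assumed smooth. We study
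$$
\mathcal R(n,N,\eta)=\inf_{\widehat R}\ \sup\ \{\mathbb E(\widehat R-R)^2\}^{1/2},
$$
where the supremum is over Conditions 1–3.

Root-$n$ estimation in the partially linear model goes back to Robinson (1988). The one-sample rate $n^{-2\sigma/(q+2\sigma)}$ for bilinear functionals, and its proof by correlated perturbations, are due to Robins et al. (2008, 2009); see also Kennedy et al. (2024). Newey and Robins (2018) obtain a product of two approximation errors by fitting the nuisance functions on separate samples. Work on semi-supervised inference and data fusion mainly concerns the asymptotic variance when a parametric rate is available (Chakrabortty and Dai, 2022; Li and Luedtke, 2023). In regression, a bounded density ratio leaves the minimax exponent unchanged (Ma, Pathak and Wainwright, 2023). We know of no earlier lower bound showing that such a ratio changes the external sample size exponent in a partially linear model.

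The closest work on rough densities concerns variance estimation from one sample (Aronow and Lopatto, 2026; Dobriban et al., 2026). It settles the part of our problem that involves $\Phi$. Define
$$
\tau=\begin{cases}\min\{1/2,\ 4\alpha/(q+4\alpha)\},&\alpha\le1,\\ \min\{1/2,\ 2(\alpha+1)/(q+4)\},&\alpha>1.\end{cases}
$$

**Fact 1** (Aronow and Lopatto, 2026, Theorems 1.1, 1.3 and 1.4). *Consider scalar regression on $[0,1]^q$ with $M$ observations. The unknown design density takes values in $[p_-,p_+]$, where $0<p_-<1<p_+$, and the regression function lies in a $C^\alpha$ ball. The errors have constant conditional variance in $[v_-,v_+]$, where $0<v_-<v_+$, and conditional fourth moment at most $C_4>v_-^2$. The minimax root mean squared error for the variance lies between $cM^{-\tau}e^{-C\sqrt{\log M}}$ and $CM^{-\tau}$. For $\alpha\le1$ the exponential factor can be omitted.*

### 2.2 Lower bound

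For real $k\ge n$ and $m\ge N$, let
$$
\Psi(k,m)=\max\left\{m^{-\sigma/q},\ \ \eta\,k^{-s/q}m^{-\alpha/q},\ \ \sqrt{\frac{km}{n^2N}}\right\}. \tag{2}
$$
One may think of $k$ and $m$ as the numbers of cells used to remove $f$ and $h$. The three terms are then the bias without shift, the bias caused by the shift, and the standard deviation. Put
$$
\psi=\min_{k\ge n,\ m\ge N}\Psi(k,m),\qquad r_0=\max\{n^{-1/2},\,n^{-2\sigma/(q+2\sigma)}\},\qquad r=\min(r_0,\psi).
$$

**Theorem 1.** *Under Conditions 1–3, for all $\alpha,s>0$, $N\ge n$ and $\eta\in[0,1]$,*
$$
\mathcal R(n,N,\eta)\ \ge\ c\max\{n^{-1/2},\ r(\log n)^{-10}\}.
$$
*The bound already holds in the submodel with Gaussian noise, $\Phi=I_p$, $\pi'\equiv1$ and $\|\pi-1\|_\infty\le C\eta/\log n$.*

One of the two hypotheses in the proof has $R=0$. The bound therefore also applies to the separation needed for testing $H_0:R=0$.

The construction makes $f$ and $h$ correlated at the sampled subjects, which imitates a change in $\boldsymbol\beta$. A shift lets us do this through the sampling. We make $\pi$ slightly larger where a slowly varying part of $f$ and a rapidly varying part of $h$ have the same sign. One such component can be detected from two nearby paired subjects, or from a paired subject and an external neighbor. We add components with alternating signs along a chain of resolutions, so that both effects cancel except at the ends of the chain. Detecting the intermediate components then requires a paired subject with close neighbors of both kinds, and such subjects are rare.

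### 2.3 Estimation

Take $k\le m$, rounded up to powers of $2^q$. Divide $[0,1]^q$ into $k$ equal *coarse* cubes and into $m$ equal *fine* cubes.

Let $d=\lceil\max(\alpha,s)\rceil-1$ and $D=(d+1)^q$. Fix disjoint boxes $B_0,\dots,B_D$ in the unit cube, with $B_1,\dots,B_D$ small boxes around the points of a tensor grid. By continuity, any choice of one node from each of $B_1,\dots,B_D$ has uniformly bounded Lagrange polynomials of coordinatewise degree at most $d$. Aronow and Lopatto (2026) use boxes in the same way. Rescale the boxes to every cube. When a box holds several eligible subjects, select the one whose location is lexicographically first.

Draw independent $n_0,n_1\sim\mathrm{Poisson}(n/4)$ and $N_1\sim\mathrm{Poisson}(N/4)$. If $n_0+n_1>n$ or $N_1>N$, set $\widehat R=0$. Otherwise, use $n_0$ paired subjects as a *pilot* sample. Form a *pool* from $n_1$ other paired subjects and $N_1$ external subjects.

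A coarse cube is *active* if each of its boxes $B_1,\dots,B_D$ holds a pilot subject. In such a cube, interpolate the selected pilot values of $\mathbf x,y,w$. Subtract these interpolants from the values of each paired subject $i$ of the pool in that cube, and call the results $\tilde{\mathbf x}_i,\tilde y_i,\tilde w_i$.

A fine cube is *active* if it lies in an active coarse cube and each of its boxes $B_0,\dots,B_D$ holds a pool subject. Number the selected subjects $0,\dots,D$. Let $l_1,\dots,l_D$ be the Lagrange polynomials for $\mathbf z_1,\dots,\mathbf z_D$, and set
$$
c_0=1,\qquad c_j=-l_j(\mathbf z_0)\quad(j\ge1),\qquad \mathbf v_i=c_i\sum_{j=0}^Dc_j\mathbf x_j .
$$
This step ignores which cohort each subject came from. Summing over the selected *paired* subjects in all active fine cubes, define
$$
\widehat{\boldsymbol\beta}=\Big(\sum_i\mathbf v_i\tilde{\mathbf x}_i^\top\Big)^{-1}\sum_i\mathbf v_i\tilde y_i,\qquad
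\widehat{\boldsymbol\gamma}=\Big(\sum_i\mathbf v_i\tilde{\mathbf x}_i^\top\Big)^{-1}\sum_i\mathbf v_i\tilde w_i .
$$

Finally, apply the estimator of Fact 1 to the coordinates of $\mathbf x'$ and their pairwise sums. Polarization gives $\widehat\Phi$ with $\mathbb E\|\widehat\Phi-\Phi\|^2\le CN^{-2\tau}$. Substitute the three estimates into (1) and clip to $[-1,1]$ to obtain $\widehat R$. Undefined expressions are set to zero.

**Theorem 2.** *Suppose Conditions 1–3 hold and $N\ge n$.*

*(a) For all $\alpha,s>0$, the estimator with $(k,m)=(n,N)$ satisfies*
$$
\{\mathbb E(\widehat R-R)^2\}^{1/2}\le C\left(n^{-1/2}+N^{-\sigma/q}+\eta\,n^{-s/q}N^{-\alpha/q}+N^{-\tau}\right).
$$

*(b) If $\alpha,s\le1$, then*
$$
c(\log n)^{-10}\,(r+N^{-\tau})\ \le\ \mathcal R(n,N,\eta)\ \le\ C\,(r+N^{-\tau}).
$$

The estimator in part (a) uses neither $\eta$ nor an estimate of either density.

### 2.4 Required external sample size

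We can now state what replaces the requirement $n=o(N^{1/4})$.

**Corollary 1.** *Suppose Conditions 1–3 hold, with any $\alpha,s>0$. Let $N=\lceil n^\nu\rceil$ and $\eta=n^{-\zeta}$ for fixed $\nu\ge1$ and $\zeta\in[0,\infty]$. Define*
$$
\nu_\Phi=\frac1{2\tau},\qquad
\nu^*=\max\left\{\nu_\Phi,\ \ \frac q{2(\alpha+s)},\ \ \frac{q-2s-2q\zeta}{2\alpha}\right\}.
$$
*If $\nu\ge\nu^*$, then $\mathcal R\asymp n^{-1/2}$. If $\nu<\nu^*$, then $\mathcal R\ge n^{-1/2+c}$ for some $c>0$.*

When $q\le\min(4\alpha,2\sigma)$, we have $\nu^*=1$ and the parametric rate needs no external data. When $q>2\sigma$, a shift of constant size raises the exponent required by the coefficients from $q/(2\sigma)$ to $(q-2s)/(2\alpha)$. The next result describes the rates below these thresholds.

**Corollary 2.** *Suppose Conditions 1–3 hold with $\alpha,s\le1$ and $q>2\sigma$. Put $\kappa=\max(\alpha,s)$. The rate in Theorem 2(b) has*
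$$
r=\begin{cases}
\max\big\{n^{-1/2},\ (nN)^{-\sigma/(q+2\sigma)}\big\},&\eta=0,\\[3pt]
\max\Big\{n^{-1/2},\ \min\big[n^{-2\sigma/(q+2\sigma)},\ (n^{s+\kappa}N^\alpha)^{-1/(q+2\kappa)}\big]\Big\},&\eta=1.
\end{cases}
$$
*If moreover $\eta=1$, $s\le\alpha$ and*
$$
n\le N\le n^{\nu_0},\qquad \nu_0=1+\frac s\alpha\cdot\frac{q-2\sigma}{q+2\sigma},
$$
*then an estimator that discards the external cohort is minimax up to a logarithmic factor.*

The calibrated estimator of Shi, Cheng and Wang uses the external cohort only to estimate $\Phi$. Theorem 1 with $N=n$, where $r=r_0$, shows that paired data together with the exact value of $\Phi$ cannot beat $r_0$ by more than a logarithmic factor. When $q>2\sigma$, the parametric rate therefore needs external information beyond $\Phi$.

## 3 An Example

Take Lipschitz functions, so that $\alpha=s=1$. The table evaluates Corollary 1; it is not a simulation.

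| Number of confounders $q$ | $\le4$ | 6 | 8 | 10 | 16 |
|---|---|---|---|---|---|
| Exponent $\nu_\Phi$ required by $\Phi$ | 1 | 1.25 | 1.5 | 1.75 | 2.5 |
| $\nu^*$ with no shift | 1 | 1.5 | 2 | 2.5 | 4 |
| $\nu^*$ with a bounded shift | 1 | 2 | 3 | 4 | 7 |

Under a bounded shift, the exponent four is larger than necessary for $q<10$ and exact for $q=10$. For $q>10$ it is too small for any estimator.

For $q=8$, the minimax risk is $n^{-\min\{1/2,(1+\nu)/6\}}$ without shift, up to logarithms. With a bounded shift it is $n^{-1/3}$ for $1\le\nu\le4/3$, and $n^{-(2+\nu)/10}$ for $4/3\le\nu\le3$.

## 4 Discussions

The value of an external microbiome cohort depends on how its subjects were sampled, even when the conditional law of the microbiome is identical across cohorts. The last term in $\nu^*$ shows how closely the confounder densities must agree for the shift to be harmless. With few confounders, as in the application of Shi, Cheng and Wang, modest smoothness removes the difficulty.

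Our results have several limits. When $\max(\alpha,s)>1$, we determine the threshold $\nu^*$ but not the exact exponent of the risk below it. The power of the logarithm in Theorem 1 is not optimized. The estimators use the smoothness levels, those behind Theorem 2(b) also use $\eta$, and we do not derive their limiting distributions. Theorem 1 remains valid if the conditional covariance may vary with $\mathbf z$, but our upper bounds assume that it is constant. Finally, the extra cost of a shift is proved with a rough paired density, and smooth densities may lead to smaller thresholds.

## Supplement: Proofs

### S1 Proof of Theorem 1

Two devices below also appear in Aronow and Lopatto (2026): bump functions whose squares sum to one, and a reweighting of the prior that cancels a normalizing constant. The alternating sum over resolutions is in the spirit of Smolyak (1963) and of the hyperbolic truncation in Robins et al. (2008). We choose the log-density to be quadratic in Gaussian coefficients. This reduces the comparison of the two hypotheses to one covariance calculation.

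Throughout, take $\pi'\equiv1$, $\boldsymbol\gamma=\mathbf e_1$, $g=0$ and $h=h_1\mathbf e_1$. Let $\mathbf x-h(\mathbf z)$, $\mathbf x'-h(\mathbf z')$, $\epsilon$ and $\delta$ be standard Gaussian and independent of the confounders.

First take $f=h_1=0$ and $\pi\equiv1$. The choices $\boldsymbol\beta=\mathbf e_2$ and $\boldsymbol\beta=\mathbf e_2+n^{-1/2}\mathbf e_1$ give laws with Kullback–Leibler divergence $1/2$, so $\mathcal R\ge cn^{-1/2}$. It remains to treat $r>2n^{-1/2}$. Put
$$
\ell=\log n,\qquad\Delta_0=r/2,\qquad\Delta=\Delta_0\ell^{-10},\qquad T=n\Delta_0^2\in(1,n],\qquad m_*=\Delta_0^{-q/\sigma}.
$$
Since $n^{-1/2}<\Delta_0<r_0$, we have $\Delta_0\le n^{-2\sigma/(q+2\sigma)}$, which is equivalent to $m_*\ge nT$. Since $n^{-1/2}<\Psi(n,N)\le\max(N^{-\alpha/q},n^{-1/2})$, we also have $N\le n^{q/(2\alpha)}$.

**Step 1: the chain of resolutions.** Define
$$
m_0=\min\{NT,\max(N,m_*)\},\qquad m_j=\min(2^jm_0,NT),\qquad k_j=nNT/m_j .
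$$
Let $J\le C\ell$ be the first index with $m_J=NT$. We use components $u=0,\dots,2J$ with resolutions
$$
k(u)=k_{\lceil u/2\rceil},\qquad m(u)=m_{\lfloor u/2\rfloor}.
$$
Call component $0$ *direct* if $m_*>N$. Call every component that is not direct *tilted*. By construction,
$$
k(u)\ge n,\qquad m(u)\ge\max(N,nT),\qquad k(u)m(u)\ge nNT/2,\qquad m(2J)=NT. \tag{3}
$$
Moreover, $k(0)=nT$ if component $0$ is tilted. We claim that
$$
\eta\,k(u)^{-s/q}m(u)^{-\alpha/q}\ge\Delta_0\ \ \text{if $u$ is tilted},\qquad m_0^{-\sigma/q}\ge\Delta_0\ \ \text{if $0$ is direct}. \tag{4}
$$

In the direct case $m_0\le m_*$, which gives the second inequality. Now let $u$ be tilted and $j=\lceil u/2\rceil$. Then $m_j\ge m_*$. This is clear if $m_*\le N$; otherwise $u\ge1$, so $J\ge1$ and $m_0=m_*$. Hence the first and third terms of $\Psi(k_j,m_j)$ are at most $\Delta_0$. As $\psi>\Delta_0$, the second term exceeds $\Delta_0$. Since $m(u)\le m_j$, this proves (4). In particular, $\eta>0$ whenever a tilted component exists.

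**Step 2: the priors.** Fix a smooth $\phi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\phi(\cdot-j)^2=1$. For real $k\ge1$, let $\boldsymbol\phi_k(\mathbf z)$ have entries $\prod_{l=1}^q\phi(k^{1/q}z_l-j_l)$, $\mathbf j\in\mathbb Z^q$. Keep the $O(k)$ entries that do not vanish identically on $[0,1]^q$. On that cube,
$$
\|\boldsymbol\phi_k(\mathbf z)\|=1,\qquad
\boldsymbol\phi_k(\mathbf z)^\top\boldsymbol\phi_k(\bar{\mathbf z})=0\ \text{ if }\ \|\mathbf z-\bar{\mathbf z}\|_\infty>2k^{-1/q}.
$$
At most $2^q$ entries are nonzero at any point. Hence $\boldsymbol\lambda^\top\boldsymbol\phi_k$ has supremum at most $C\|\boldsymbol\lambda\|_\infty$ and $C^t$ norm at most $Ck^{t/q}\|\boldsymbol\lambda\|_\infty$.

For each component let $H_u=\boldsymbol\lambda_u^\top\boldsymbol\phi_{m(u)}$. For a tilted component let $F_u=\boldsymbol\mu_u^\top\boldsymbol\phi_{k(u)}$, and for a direct component let $F_0=H_0$. Set
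$$
\rho=\eta\ell^{-4},\qquad a_u=\ell^{-3}m(u)^{-\alpha/q},\qquad t_{2j}=1+\sum_{u\ge2j}a_u^2,\qquad t_{2j-1}=-t_{2j},
$$
so that $|t_u|\le2$. Let $b_u=\Delta(t_u+\rho^2a_u^2)/(\rho a_u)$ for a tilted component, and $b_0=\Delta t_0/a_0$ for a direct one. Define
$$
h_1=\sum_ua_uH_u,\qquad f_0=\sum_ub_uF_u,\qquad
\tilde\pi=\exp\sum_{u\text{ tilted}}\Big(\rho F_uH_u-\tfrac12\rho^2F_u^2\Big),\qquad\pi=\frac{\tilde\pi}{\int\tilde\pi}.
$$

Let $\vartheta$ collect all the coefficients $\boldsymbol\lambda_u,\boldsymbol\mu_u$. It has at most $n^C$ coordinates. Let $\Omega=\{\|\vartheta\|_\infty\le\ell\}$. By (4), $|b_u|\le3\ell^{-3}k(u)^{-s/q}$ for a tilted component, and $|b_0|\le\ell^{-3}m_0^{-s/q}$ for a direct one. Summing over the $O(\ell)$ components gives, on $\Omega$,
$$
\|h_1\|_{C^\alpha}+\|f_0\|_{C^s}\le C/\ell,\qquad\|\pi-1\|_\infty\le C\eta/\ell .
$$

Give $\vartheta$ the prior density proportional to
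$$
1_\Omega(\vartheta)\,e^{-\|\vartheta\|^2/2}\Big(\int\tilde\pi\Big)^n. \tag{5}
$$
The two hypotheses use this same prior, with
$$
(+):\ \boldsymbol\beta=\mathbf e_2,\ f=f_0;\qquad\qquad(-):\ \boldsymbol\beta=\mathbf e_2+2\Delta\mathbf e_1,\ f=-f_0 .
$$
Both satisfy Conditions 1–3. Under $(+)$ we have $R=0$, and under $(-)$ we have $R=2\Delta/\sqrt{1+4\Delta^2}\ge\Delta$. It suffices to show that the two mixture laws of the data have total variation distance $o(1)$.

The confounders have the same joint law under both hypotheses. Let $X\in\mathbb R^{n+N}$ list the first microbiome coordinate of all subjects, with the paired subjects first. Let $Y_i=y_i-x_{i2}-\Delta x_{i1}$ for $i\le n$. Under $(\pm)$,
$$
Y_i=\pm\{f_0(\mathbf z_i)-\Delta X_i\}+\epsilon_i. \tag{6}
$$
The remaining data are the other microbiome coordinates and the variables $w_i-x_{i1}$. They are standard Gaussian and independent of $X$, $Y$ and the confounders, so they can be ignored.

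**Step 3: conditioning on the confounders.** Let $\mathcal D$ be the following event, with distances in the maximum norm and each point counted as its own neighbor:

- every paired point has at most $\ell$ paired points within distance $2n^{-1/q}$;
- every external point has at most $\ell$ external points within distance $2N^{-1/q}$.

Given $\vartheta$, all points are independent with densities at most $2$. A binomial tail bound gives $\Pr(\mathcal D^c)\le2N(C/\ell)^{\ell-1}=o(1)$.

Fix confounders in $\mathcal D$. Let $P_u$, $V_u$ and $V_u'$ have rows $\boldsymbol\phi_{k(u)}(\mathbf z_i)^\top$, $\boldsymbol\phi_{m(u)}(\mathbf z_i)^\top$ and $\boldsymbol\phi_{m(u)}(\mathbf z_j')^\top$, respectively. Put
$$
G_u=P_uP_u^\top,\qquad W_u=V_uV_u^\top-I,\qquad K_u=V_uV_u'^\top,\qquad\bar K_u=[\,I+W_u,\ K_u\,].
$$
For a direct component, set $G_0=I$ instead. Both $W_u$ and $G_u^\circ=G_u-I$ have zero diagonal. By (3), each of $P_uP_u^\top$, $V_uV_u^\top$ and $V_u'V_u'^\top$ has at most $\ell$ nonzero entries per row, all bounded by one. Therefore
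$$
\|P_u\|^2,\ \|V_u\|^2,\ \|G_u\|,\ \|W_u\|,\ \|K_u\|\le\ell,\qquad\|\bar K_u\|\le2\ell .
$$

The last factor in (5) cancels the normalization of $\pi$. Thus the conditional density of $\vartheta$ given the confounders is proportional to $1_\Omega\,e^{-\|\vartheta\|^2/2}\prod_{i\le n}\tilde\pi(\mathbf z_i)$. Without the indicator, this factorizes over components. A direct component is standard Gaussian. For a tilted component, dropping the index $u$, the exponent is
$$
\begin{aligned}
&-\tfrac12\|\boldsymbol\lambda\|^2-\tfrac12\|\boldsymbol\mu\|^2+\rho\,\boldsymbol\mu^\top P^\top V\boldsymbol\lambda-\tfrac12\rho^2\|P\boldsymbol\mu\|^2\\
&\qquad=-\tfrac12\|\boldsymbol\lambda-\rho V^\top P\boldsymbol\mu\|^2-\tfrac12\boldsymbol\mu^\top(I-\rho^2P^\top WP)\boldsymbol\mu .
\end{aligned}
$$
Since $\|\rho^2P^\top WP\|\le\ell^{-6}$, these factors define a centered Gaussian law $\mathbb G$ for $\vartheta$. Under $\mathbb G$,
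$$
\boldsymbol\mu\sim N\big(0,(I-\rho^2P^\top WP)^{-1}\big),\qquad\boldsymbol\lambda=\boldsymbol\lambda^0+\rho V^\top P\boldsymbol\mu, \tag{7}
$$
where $\boldsymbol\lambda^0$ is standard Gaussian and independent of $\boldsymbol\mu$.

Every coordinate of $\vartheta$ has variance at most $2$ under $\mathbb G$. Hence $\mathbb G(\Omega^c)\le2n^Ce^{-\ell^2/4}=o(1)$, uniformly on $\mathcal D$. The true conditional law is $\mathbb G(\cdot\mid\Omega)$, so we may replace it by $\mathbb G$ at a cost of $o(1)$ in total variation.

After this replacement, $(X,Y)$ is conditionally a centered Gaussian vector. By (6), its covariance matrices $\Sigma_+$ and $\Sigma_-$ differ only in the sign of the cross-covariance. Write $\Xi=\operatorname{Cov}_+(Y,X)$. The observation noise gives $\Sigma_\pm\succeq I/2$. The sum of the two Kullback–Leibler divergences is
$$
\tfrac12\operatorname{tr}\{\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\}\le C\|\Xi\|_F^2 .
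$$
By Pinsker's inequality, it remains to show that $\mathbb E(1_{\mathcal D}\|\Xi\|_F)=o(1)$.

**Step 4: cancellation.** Consider a tilted component. By (7), the covariance $\Gamma$ of $P\boldsymbol\mu$ satisfies
$$
\Gamma=G+\rho^2GW\Gamma,\qquad\|\Gamma\|\le2\ell .
$$
Let $\mathbf F,\mathbf H$ be the values of $F,H$ at the paired points, and let $\bar{\mathbf H}$ be the values of $H$ at all points. Again by (7),
$$
\operatorname{Cov}(\mathbf F,\bar{\mathbf H})=\rho\Gamma\bar K,\qquad
\operatorname{Cov}(\mathbf H,\bar{\mathbf H})=\bar K+\rho^2(I+W)\Gamma\bar K .
$$
Since $\rho ab=\Delta(t+\rho^2a^2)$, the component's contribution to $\Xi/\Delta$ is
$$
\begin{aligned}
\Delta^{-1}\operatorname{Cov}(b\mathbf F-\Delta a\mathbf H,\ a\bar{\mathbf H})
&=(t\Gamma-a^2I-\rho^2a^2W\Gamma)\bar K\\
&=(tG-a^2I)\big\{[I,K]+[W,0]+\rho^2W\Gamma\bar K\big\}.
\end{aligned}
$$
A direct component contributes $(t_0-a_0^2)\bar K_0$. In either case the contribution has the form
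$$
(t_uG_u-a_u^2I)[I,K_u]+E_u,\qquad\|E_u\|_F\le C\ell\|W_u\|_F .
$$
The noise in $X$ contributes $-[I,0]$.

The resolutions and weights were chosen so that
$$
\begin{aligned}
&G_{2j-1}=G_{2j},&&t_{2j-1}+t_{2j}=0&&(1\le j\le J),\\
&K_{2j}=K_{2j+1},&&(t_{2j}-a_{2j}^2)+(t_{2j+1}-a_{2j+1}^2)=0&&(0\le j<J),
\end{aligned}
$$
and $t_{2J}-a_{2J}^2=1$. It follows that
$$
\sum_u(t_u-a_u^2)=1,\qquad\sum_ut_uG_u^\circ=t_0G_0^\circ,\qquad\sum_u(t_u-a_u^2)K_u=K_{2J}.
$$
Writing $t_uG_u-a_u^2I=(t_u-a_u^2)I+t_uG_u^\circ$ and summing over the independent components, we obtain
$$
\Xi/\Delta=\Big[\,t_0G_0^\circ,\ \ K_{2J}+\sum_ut_uG_u^\circ K_u\Big]+\sum_uE_u . \tag{8}
$$

**Step 5: counting neighbors.** We now average over the confounders under their true law. Conditioning on $\vartheta$ makes the points independent with densities at most $2$. By (3),
$$
\mathbb E\|W_u\|_F^2\le\frac{Cn^2}{m(u)}\le\frac{Cn}T,\qquad
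\mathbb E\|K_{2J}\|_F^2\le\frac{CnN}{m(2J)}=\frac{Cn}T .
$$
Also $\mathbb E\|G_0^\circ\|_F^2\le Cn/T$, because either $G_0^\circ=0$ or $k(0)=nT$.

On $\mathcal D$, each row of $G_u^\circ$ has at most $\ell$ nonzero entries. The Cauchy–Schwarz inequality and (3) give
$$
\mathbb E\big(1_{\mathcal D}\|G_u^\circ K_u\|_F^2\big)
\le\ell\sum_{i\ne l}\sum_j\mathbb E\big\{(G_u)_{il}^2(K_u)_{lj}^2\big\}
\le\frac{C\ell\,n^2N}{k(u)m(u)}\le\frac{C\ell n}T .
$$
There are $O(\ell)$ components, and $n/T=\Delta_0^{-2}$. Thus (8) yields
$$
\mathbb E(1_{\mathcal D}\|\Xi\|_F)\le C\ell^2\Delta/\Delta_0=C\ell^{-8}.
$$
The two mixtures therefore have total variation distance $o(1)$, uniformly in $N$ and $\eta$. Le Cam's two-hypothesis bound gives $\mathcal R\ge c\Delta$. ∎

### S2 Proof of Theorem 2

**Lemma 1.** *Let $n\le k\le m$ and $m\ge N$. If $\alpha,s\le1$, or if $(k,m)=(n,N)$, then*
$$
\mathbb E\min(1,\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2)\le C\Psi(k,m)^2 .
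$$
*The same holds for $\widehat{\boldsymbol\gamma}$.*

*Proof.* Rounding $k$ and $m$ changes $\Psi$ by a bounded factor. The Poisson counts exceed the available samples with probability at most $Ce^{-cn}$, so we may assume an unlimited supply of subjects. The pilot and the pool are then independent Poisson processes with intensities of order $n$ and $N$. Given the pool locations, each pool subject is paired, independently of the others, with probability
$$
\varrho(\mathbf z)=\frac{n\pi(\mathbf z)}{n\pi(\mathbf z)+N\pi'(\mathbf z)} .
$$
With $\bar\varrho=n/(n+N)$, Condition 3 gives
$$
\varrho(\mathbf z)\asymp\bar\varrho\asymp n/N,\qquad|\varrho(\mathbf z)-\bar\varrho|\le C\eta\bar\varrho. \tag{9}
$$

For a coarse cube $Q$, let $M_Q$ be the number of selected paired subjects in its active fine cubes. Summing over these subjects, define
$$
A_Q=\sum_i\mathbf v_i\tilde{\mathbf x}_i^\top,\qquad S_Q=\sum_i\mathbf v_i(\tilde y_i-\boldsymbol\beta^\top\tilde{\mathbf x}_i).
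$$
The pairs $(A_Q,S_Q)$ are independent across coarse cubes. Whenever the inverse exists, $\widehat{\boldsymbol\beta}-\boldsymbol\beta=(\sum_QA_Q)^{-1}\sum_QS_Q$.

*Second moments.* A coarse cube is active with probability of order $(n/k)^D$. Given that it is active, its fine cubes are active independently with probabilities of order $(N/m)^{D+1}$. Under either hypothesis of the lemma, these orders are $n/k$ and $(N/m)^2$.

Put $\theta=n^2N/(k^2m)$. The expected number of active fine cubes in $Q$ is of order $\theta/\bar\varrho$. Given that $Q$ is active, $M_Q$ is a sum of independent variables bounded by $D+1$, with total mean of order $nN/(km)\le1$. Hence $\mathbb EM_Q^2\le C\theta$. Given all locations and cohort labels, each summand of $A_Q$ and $S_Q$ has bounded second moment by Conditions 1 and 2. Therefore
$$
\mathbb E\|A_Q\|_F^2+\mathbb E\|S_Q\|^2\le C\theta. \tag{10}
$$

*Means.* On an active coarse cube, let $\tilde f$ and $\tilde h$ be $f$ and $h$ minus their interpolants at the pilot nodes. Interpolation reproduces Taylor polynomials. The contrast $(c_j)$ of an active fine cube annihilates all polynomials of coordinatewise degree at most $d$, including the coarse interpolants. Writing $\mathbf d_h=\sum_jc_jh(\mathbf z_j)$, we get
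$$
|\tilde f|\le Ck^{-s/q},\qquad\|\tilde h\|\le Ck^{-\alpha/q},\qquad
\|\mathbf d_h\|\le Cm^{-\alpha/q},\qquad\Big|\sum_jc_j\tilde f(\mathbf z_j)\Big|\le Cm^{-s/q}.
$$

Selection depends only on locations. Given the locations, an active fine cube therefore contributes $\mathbf d_h\sum_j\varrho(\mathbf z_j)c_j\tilde f(\mathbf z_j)$ to the mean of $S_Q$. By (9), this has norm at most $C\bar\varrho\,m^{-\alpha/q}(m^{-s/q}+\eta k^{-s/q})$. The same cube contributes
$$
\sum_j\varrho(\mathbf z_j)\{c_j^2\Phi+c_j\mathbf d_h\tilde h(\mathbf z_j)^\top\}
$$
to the mean of $A_Q$. Since $c_0=1$ and the $c_j$ are bounded,
$$
\|\mathbb ES_Q\|\le C\theta\Psi(k,m),\qquad
\mathbb EA_Q=\theta_Q\Phi+O(\theta n^{-2\alpha/q}),\qquad\theta_Q\asymp\theta. \tag{11}
$$

Divide both sums over $Q$ by $k\theta$, and note that $1/(k\theta)=km/(n^2N)\le\Psi^2$. By (10), (11) and Chebyshev's inequality, the normalized matrix has smallest singular value at least $c$, except with probability $C\Psi^2$. The normalized vector has second moment at most $C\Psi^2$. This proves the lemma. ∎

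**Upper bounds.** The map (1) is Lipschitz near the compact parameter set in Condition 1. Hence $|\widehat R-R|$ is at most a constant times
$$
\min(1,\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|)+\min(1,\|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma\|)+\|\widehat\Phi-\Phi\|.
$$
Lemma 1 with $(k,m)=(n,N)$ proves part (a).

Now let $\alpha,s\le1$. A minimizer of $\Psi$ can be taken with $k\le m$, since replacing $k>m$ by $m$ does not increase (2). Lemma 1 then gives $\mathcal R\le C(\psi+N^{-\tau})$.

For the bound involving $r_0$ we use close pairs, as in Robins et al. (2008). Take a Poisson$(n/2)$ paired sample and $m\asymp\max\{n,n^{2q/(q+2\sigma)}\}$ equal cubes. In each cube with at least two subjects, select two by location. Regress their differences in $y$ on their differences in $\mathbf x$. The contributions of a cube are
$$
A_Q=(\mathbf x_1-\mathbf x_2)(\mathbf x_1-\mathbf x_2)^\top,\qquad
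S_Q=(\mathbf x_1-\mathbf x_2)\{f(\mathbf z_1)-f(\mathbf z_2)+\epsilon_1-\epsilon_2\}.
$$
With $\theta=(n/m)^2$, they satisfy (10), the expansion of $\mathbb EA_Q$ in (11), and $\|\mathbb ES_Q\|\le C\theta m^{-\sigma/q}$. The last step of Lemma 1 gives a truncated root mean squared error of order $m^{-\sigma/q}+\sqrt m/n\le Cr_0$. The same applies to $w$. Hence $\mathcal R\le C(r+N^{-\tau})$.

**Lower bound.** Take $\pi=\pi'$. Let $(x_1,\mathbf z)$ follow the model of Fact 1 with variance $v\in[1,2]$, and let the other microbiome coordinates be independent standard Gaussians. Set $f=g=0$, $\boldsymbol\beta=\mathbf e_1+\mathbf e_2$ and $\boldsymbol\gamma=\mathbf e_1-\mathbf e_2$, with standard Gaussian errors. Then $R=(v-1)/(v+1)$.

Both cohorts can be simulated from $n+N\le2N$ observations of $(x_1,\mathbf z)$, and $v$ is a Lipschitz function of $R\in[0,1/3]$. Fact 1 therefore gives, for every $\alpha>0$,
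$$
\mathcal R\ge cN^{-\tau}e^{-C\sqrt{\log N}}, \tag{12}
$$
without the exponential factor when $\alpha\le1$. Together with Theorem 1, this completes part (b). ∎

### S3 Proofs of the corollaries

*Proof of Corollary 1.* If $\nu\ge\nu^*$, every term in Theorem 2(a) is $O(n^{-1/2})$, and Theorem 1 gives the reverse bound. If $\nu<\nu_\Phi$, use (12).

In the remaining case,
$$
U:=\sqrt n\,\max\{N^{-\sigma/q},\ \eta n^{-s/q}N^{-\alpha/q}\}\ge c\,n^{c}.
$$
Since $U\le n^{1/2-\sigma/q}$, this forces $q>2\sigma$. Thus $r_0$ exceeds $n^{-1/2}$ by a power of $n$. For $k\ge n$ and $m\ge N$, write $km=nNT$. Both $k/n$ and $m/N$ are at most $T$, so
$$
\sqrt n\,\Psi(k,m)\ge\max\{UT^{-\sigma/q},\ T^{1/2}\}\ge U^{q/(q+2\sigma)}.
$$
Hence $\psi$ also exceeds $n^{-1/2}$ by a power of $n$, and Theorem 1 applies. ∎

*Proof of Corollary 2.* For $\eta=0$, take $k=n$ and balance the two remaining terms of (2) subject to $m\ge N$. The result is the stated expression. It is at most $r_0$ because $N\ge n$.

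For $\eta=1$, again write $km=nNT$. For fixed $T\ge1$, the smallest value of $k^{-s/q}m^{-\alpha/q}$ is $n^{-s/q}N^{-\alpha/q}T^{-\kappa/q}$, attained at $(nT,N)$ or at $(n,NT)$. The maximum of the last two terms in (2) therefore has minimum
$$
r_1=\max\{n^{-1/2},\ (n^{s+\kappa}N^\alpha)^{-1/(q+2\kappa)}\},
$$
attained with $T=nr_1^2$. In particular $\psi\ge r_1$, so $r=r_0$ if $r_1\ge r_0$. If $r_1<r_0$, then at this minimizer
$$
k^{-s/q}m^{-\alpha/q}\le r_1\le(nT)^{-\sigma/q}\le k^{-\sigma/q}.
$$
Thus $m\ge k$, the first term of (2) is at most the second, and $\psi=r_1$. In both cases $r=\min(r_0,r_1)$, which is the stated formula.

Finally, let $s\le\alpha$. The inequality $r_1\ge r_0$ then rearranges to $N\le n^{\nu_0}$, and we have $n^{-\tau}\le r_0$. The close-pair estimator, with $\widehat\Phi$ computed from the paired sample, has error $O(r_0)$. By Theorem 1 this is minimax up to a logarithmic factor. ∎
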